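\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\var}{Var}
\numberwithin{equation}{section}

\title{Divergence of penalization for time-inconsistent stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorems of Luo and Yu for penalized time-inconsistent stopping problems assume that the penalized value functions, or the auxiliary functions, converge. We show that uniqueness of the penalized solutions cannot replace this assumption. For finite-horizon mean-variance stopping, with drift, volatility and risk tolerance depending smoothly on time only, we attach an explicit index $\kappa$ to the last zero of the instantaneous gain from waiting, assumed to be a simple downcrossing. If $\kappa\ne1$ and the penalty $K$ is large, the penalized control problem has a unique equilibrium from shortly before that date onward. Its value converges at rate $1/K$ if $\kappa<1$. If $\kappa>1$, it diverges and is asymptotically periodic in $\log K$, with period $\log\frac{\kappa+1}{\kappa-1}$. Divergence therefore occurs on an open set of such coefficients. For the penalized PDE problem, we give cubic rewards, with no nonlinear expectation term, whose solution is unique for every $K$ and diverges at every point before the horizon. Finally, for smooth rewards, convergence to an equilibrium can be arbitrarily slow.

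\vskip 10pt\noindent
{\bf Mathematics Subject Classification:} 60G40, 93E20, 35R35, 34A36
\vskip 10pt\noindent
{\bf Keywords:} time-inconsistent stopping, penalization method, non-convergence, mean-variance objective, log-periodic oscillation
\end{abstract}

\section{Introduction}

Many decisions in finance consist in choosing a date: when to sell an asset, exercise an option or abandon a project. Their value functions solve variational inequalities, and a standard way to treat these is to replace the obstacle by a penalty $K(\cdot)^+$; see \cite{Fr82} and \cite{HRW13}. In probabilistic terms, the agent is allowed to stop with an intensity of at most $K$.

For a time-consistent problem, the existence of a limit as $K\to\infty$ is automatic. A larger $K$ enlarges the set of controls, so the penalized value $V^K$ increases. If the generator of the state process maps the reward to a bounded function, then delaying an optimal stopping time by an exponential time also shows that the error is $O(1/K)$.

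Under time-inconsistency, optimizers are replaced by equilibria of a game between successive selves; see \cite{HN18}, \cite{CL18} and \cite{BKM21}. Pure equilibria may fail to exist \citep{TWZ21}, and randomized ones have been studied by \cite{CL20} and \cite{BCL24}. Approximation is also delicate: \cite{BWZ22,BWZ25} show that optimal mild equilibrium values can be unstable under perturbations of the model, and recover convergence through $\epsilon$-equilibria.

Recently, \cite{LY26} introduced a penalized {\bf PDE problem} and a penalized {\bf control problem} for general time-inconsistent objectives. Their main result, Theorem 3.4, assumes that $V^K$ converges pointwise. They motivate this by the loss of monotonicity and the possible multiplicity of equilibria, but give no divergent example. Their result for the control problem, Theorem 4.2, also assumes that the objective is concave in the expected state. In related work, \cite{WZ26} obtain a convergent iteration with increasing intensity caps for nonnegative rewards under decreasing impatience, and remark that fixed-cap equilibrium payoffs need not increase with the cap. \cite{DZ25} study an entropy regularization of mean-variance stopping and leave its convergence open. It is natural to hope that penalization selects a limit at least when the data are smooth and every penalized problem has exactly one solution. This paper shows that it need not.

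Our results are as follows.

First, we analyze the penalized {\bf control problem} for finite-horizon mean-variance stopping with smooth coefficients that depend on time only (Theorem \ref{thm_mv}). We work near the last zero of the instantaneous gain from waiting, assumed to be a simple downcrossing. For large $K$, and apart from one critical value of an explicit index $\kappa$, the equilibrium is unique among all Markov controls, including state-dependent and relaxed ones. As $\kappa$ increases there are three regimes: $V^K$ converges to an equilibrium value, converges to a function lying below the obstacle, or diverges. The last regime is a $C^1$-open set of coefficients. In it we identify a continuum of subsequential limits, through which $V^K$ cycles periodically in $\log K$.

Second, we show that divergence also occurs with no nonlinear term, where the penalized {\bf PDE problem} and the penalized {\bf control problem} coincide (Theorem \ref{thm_cubic}). For a family of cubic polynomial rewards on a finite horizon, the solution is unique for each $K>0$, but $V^K(x,t)$ has no limit at any point before the horizon. An infinite-horizon variant satisfies the standing assumptions and the growth hypothesis of \citet[Theorem 3.4]{LY26}.

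Third, we show that no rate can be attached to the convergence when it does hold (Proposition \ref{prop_slow}). There are smooth rewards with unique penalized solutions for which $V^K$ tends to a pure equilibrium value as slowly as we please.

To our knowledge, these are the first examples of divergence of uniquely solvable penalizations of a stopping problem. Similar phenomena are known elsewhere. Discounted values of zero-sum games can oscillate as the discount vanishes \citep{Vi13,Zi16}. The mechanism closest to ours is that of \cite{DM21}, where a limit cycle of a renormalized ODE prevents a regularization from selecting one continuation past a singularity. Equilibria in which a sophisticated agent acts only on a sparse set of dates are familiar in discrete time \citep{OR01}. We also use the classical linearization of \cite{Ko84}, whose short proof is included.

Section \ref{Sect_model} sets up the penalized problems and gives a uniqueness criterion. Section \ref{Sect_div} proves the two divergence theorems. Section \ref{Sect_ext} treats the infinite horizon, concavity and rates, and Section \ref{Sect_ex} gives explicit examples.

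\section{Problem Formulation and the Penalized Problems}
\label{Sect_model}

We use the framework of \cite{LY26} on a finite horizon $T$. The infinite horizon is considered in Corollary \ref{cor_inf}.

\subsection{The time-inconsistent stopping problem}

Let $B$ be a one-dimensional Brownian motion and let
\[
dX_r=\mu(r)dr+\sigma(r)dB_r,\qquad X_t=x,
\]
where $\mu,\sigma$ are smooth and $\sigma>0$. Write $\mathcal A=\partial_t+\mu\partial_x+\frac12\sigma^2\partial_{xx}$. The self at $(x,t)$ evaluates a stopping time $\tau\in[t,T]$ by
\[
J(x,t;\tau)=\E_{x,t}F(X_\tau,\tau,x,t)+G(\E_{x,t}X_\tau,x,t).
\]
A Markov stopping rule $\hat\tau$ is an equilibrium in the sense of \citet[Definition 2.1]{LY26} if, for $t<T$,
\begin{equation}
\label{equil}
J(x,t;\hat\tau)\ge J(x,t;t),\qquad
\liminf_{\epsilon\downarrow0}\frac{J(x,t;\hat\tau)-J(x,t;\hat\tau\vee(t+\epsilon))}{\epsilon}\ge0 .
\end{equation}
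The first condition is the obstacle constraint of the extended HJB variational inequality.

\subsection{The penalized PDE problem and the penalized control problem}

Write $f^{z,s}(x,t)=f(x,t,z,s)$. The extended HJB system of the penalized {\bf control problem} is
\begin{equation}
\label{pen}
\begin{aligned}
&\mathcal A\big[V-f(x,t,x,t)-G(g,x,t)\big]+\mathcal Af^{z,s}\big|_{(z,s)=(x,t)}+G_y(g,x,t)\mathcal Ag+K(-\Delta)^+=0,\\
&\mathcal Af^{z,s}+K\big(F(x,t,z,s)-f^{z,s}\big)1_{\{\Delta\le0\}}=0,\\
&\mathcal Ag+K(x-g)1_{\{\Delta\le0\}}=0,
\end{aligned}
\end{equation}
with terminal values $V=J(x,T;T)$, $f=F$ and $g=x$. Here the switching function is
\begin{equation}
\label{switch}
\Delta=V-F(x,t,x,t)-G(g,x,t)+G_y(g,x,t)(g-x).
\end{equation}
The penalized {\bf PDE problem} is (\ref{pen}) with $\Delta$ replaced by $V-J(x,t;t)$. The two systems coincide when $G\equiv0$. For a solution we require that $V$, $g$, $f^{z,s}$ and $f(x,t,x,t)$ are continuous, have polynomial growth in $x$, and belong to $W^{2,1}_{p,loc}$ for some $p>3$.

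We prove uniqueness in a larger class. A control is a Borel function $u:\R\times[0,T)\to[0,1]$. With $\mathcal E$ an independent unit exponential variable, set
\[
\tau=\inf\Big\{r\ge t\ \Big|\ K\int_t^ru(X_{r'},r')dr'\ge\mathcal E\Big\}\wedge T.
\]
Define $f^u=\E_{x,t}F(X_\tau,\tau,z,s)$, $g^u=\E_{x,t}X_\tau$ and $V^u=J(x,t;\tau)$, and let $\Delta^u$ be given by (\ref{switch}).

\begin{definition}[$K$-equilibrium]
A control $u$ is a $K$-equilibrium on $[t_0,T]$ if, on $\R\times[t_0,T)$, we have $u=1$ where $\Delta^u<0$ and $u=0$ where $\Delta^u>0$. It is called unique if every other $K$-equilibrium agrees with it outside finitely many dates. In that case we write $(V^K,f^K,g^K)$ for $(V^u,f^u,g^u)$.
\end{definition}

Every solution of (\ref{pen}) comes from the $K$-equilibrium $u=1_{\{\Delta\le0\}}$, by the argument of \citet[Theorem 2.2]{LY26}. Indeed, the It\^o--Krylov formula gives $f=f^u$ and $g=g^u$. The function $\varphi=V-f(x,t,x,t)-G(g,x,t)$ solves $\mathcal A\varphi=Ku\varphi$ with zero terminal value, so $V=V^u$. Conversely, the equilibria constructed below are step functions of $t$. Their triples $(V^u,f^u,g^u)$ are polynomials in $x$ with Lipschitz coefficients in $t$, and they solve (\ref{pen}) almost everywhere. Our existence and uniqueness statements therefore apply to (\ref{pen}) as well.

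\begin{lemma}
\label{lem_unique}
Let $\bar u$ be a $K$-equilibrium on $[t_0,T]$ whose switching function $\bar\Delta$ depends only on $t$ and has a finite zero set $\mathcal Z$. Suppose that for each $t_1\in(t_0,T]$ there is $\epsilon_0>0$ with the following property: every control $u$ equal to $\bar u$ on $\R\times((t_1,T)\setminus\mathcal Z)$ satisfies $\Delta^u\bar\Delta>0$ on $\R\times(t_1-\epsilon_0,t_1)$. Then $\bar u$ is unique.
\end{lemma}
\begin{proof}
Let $u$ be a $K$-equilibrium, and let $t_1\in[t_0,T]$ be the smallest date such that $u=\bar u$ on $\R\times((t_1,T)\setminus\mathcal Z)$. Then $\Delta^u(\cdot,t_1)=\bar\Delta(t_1)$, so the controls also agree at $t_1$ unless $t_1\in\mathcal Z$. If $t_1>t_0$, the hypothesis forces them to agree just before $t_1$, which contradicts minimality.
\end{proof}

\section{Divergence Analysis of Penalization}
\label{Sect_div}

Subsection \ref{sub_mv} treats the penalized control problem with a mean-variance objective, and Subsection \ref{sub_cubic} treats the case $G\equiv0$. In both we construct the equilibrium backward in time. A maximal interval on which $u=1$ is called a stopping arc, and one on which $u=0$ is called a waiting arc.

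\subsection{Divergence of the penalized control problem}
\label{sub_mv}

Consider the mean-variance objective with risk tolerance $\rho(t)$,
\begin{equation}
\label{mv}
J(x,t;\tau)=\E_{x,t}X_\tau-\frac{1}{\rho(t)}\var_{x,t}X_\tau .
\end{equation}
Thus $F=x-x^2/\rho(s)$ and $G=y^2/\rho(s)$, and the obstacle is $x$. Stopping at a deterministic date $r\ge t$ yields $x+\Pi(t,r)$, where
\[
\Pi(t,r)=\int_t^r\mu(r')dr'-\frac1{\rho(t)}\int_t^r\sigma^2(r')dr'.
\]
The instantaneous gain from waiting is $h/\rho$, where $h:=\rho\mu-\sigma^2$. A dot denotes $d/dt$.

\begin{assumption}
\label{ass}
The functions $\mu,\sigma,\rho\in C^\infty([0,T])$ are positive, and there is $t_*\in(0,T)$ such that $h(t_*)=0$, $a:=-\dot h(t_*)>0$, and $h<0$ on $(t_*,T]$.
\end{assumption}

Define
\[
\kappa=\frac{\mu(\dot\rho-2\mu)}{a}\bigg|_{t=t_*},\qquad \kappa_0=1-\frac{2\mu(t_*)^2}{a}.
\]
Assumption \ref{ass} and each of the conditions $\kappa<\kappa_0$, $\kappa_0<\kappa<1$ and $\kappa>1$ persist under smooth perturbations of $(\mu,\sigma,\rho)$ that are small in $C^1([0,T])$.

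\begin{theorem}
\label{thm_mv}
Under Assumption \ref{ass}, suppose $\kappa\ne1$. There exist $\delta\in(0,t_*)$ and $K_0$ such that, for every $K\ge K_0$, the objective (\ref{mv}) has a unique $K$-equilibrium on $[t_*-\delta,T]$. Moreover:\\
(a) If $\kappa<1$, then $V^K(x,t)=x+\Pi(t,t\vee t_*)+O(1/K)$ uniformly on $\R\times[t_*-\delta,T]$. For $\kappa<\kappa_0$, the rule $\hat\tau=t\vee t_*$ satisfies (\ref{equil}) there. For $\kappa_0<\kappa<1$, the limit is strictly below the obstacle on $\R\times[t_*-\delta,t_*)$.\\
(b) If $\kappa>1$, then
\begin{equation}
\label{osc}
\liminf_{K\to\infty}V^K(x,t)<x<\limsup_{K\to\infty}V^K(x,t),\qquad\forall(x,t)\in\R\times[t_*-\delta,t_*).
\end{equation}
More precisely, let $q=\frac{\kappa+1}{\kappa-1}$. There is a continuous, strictly increasing function $\Gamma$ on an interval $[0,\bar y]$, with $\Gamma(0)=0$, $\Gamma'(0)>0$ and $\Gamma(\bar y)>\delta$, such that the sets
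\[
D_k=\{t_*-\Gamma(q^i/k)\mid i\in\mathbb Z,\ q^i/k\le\bar y\}=D_{qk},\qquad k>0,
\]
have the following property. If $K_m\to\infty$ and $K_mq^{-n_m}\to k$ for some integers $n_m$, then
\begin{equation}
\label{limitk}
V^{K_m}(x,t)\to x+\Pi\big(t,\min(D_k\cap(t,T])\big),\qquad\forall x\in\R,\ t\in[t_*-\delta,t_*)\setminus D_k.
\end{equation}
\end{theorem}

\begin{proof}
The proof has seven steps. Except in Step 3, positive constants $c,C$ and implied constants do not depend on $K$.

{\bf Step 1: reduction to a planar system.}

For a control $u$, put $Y=X_\tau-x$, $d=\E_{x,t}Y$ and $d_2=\E_{x,t}Y^2$. Then (\ref{switch}) gives
\begin{equation}
\label{defw}
w:=\rho\Delta^u=\rho d-d_2+2d^2,\qquad V^u=x+\frac{w-d^2}{\rho}.
\end{equation}
We regard all functions of time as functions of $\theta=t_*-t$, and a prime denotes $d/d\theta$. The horizon is $\theta_T=t_*-T<0$. If $u$ does not depend on $x$, then $d'=\mu-Kud$ and $d_2'=\sigma^2+2\mu d-Kud_2$. With $b:=\dot\rho-2\mu$, it follows that
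\begin{equation}
\label{ode}
d'=\mu-Kud,\qquad w'=h-bd-Ku(w+2d^2),\qquad d(\theta_T)=w(\theta_T)=0.
\end{equation}
Here $h(0)=0$, $h'(0)=a$ and $b(0)\mu(0)=a\kappa$. Set
\[
\phi=h-bd-2Kd^2,\qquad \eta=Kd-\mu.
\]
On a stopping arc,
\begin{equation}
\label{stoparc}
(e^{K\theta}w)'=e^{K\theta}\phi,\qquad \eta'=-K\eta-\mu',\qquad\phi'=h'-b'd+(b+4Kd)\eta.
\end{equation}
On a waiting arc,
\begin{equation}
\label{waitarc}
w'=h-bd,\qquad \eta'=K\mu-\mu',\qquad w''=h'-b\mu-b'd.
\end{equation}

{\bf Step 2: construction of an equilibrium.}

We start with $u=1$ at $\theta_T$ and switch at each later zero of $w$. We work on $[\theta_T,\delta_1]$, choosing first $\delta_1<\min(t_*,|\theta_T|/2)$ small and then $K$ large. We claim that there are finitely many switches and that
\begin{equation}
\label{transv}
\text{at each zero of $w$, the numbers $h-bd$ and $\phi$ are nonzero and have the same sign.}
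\end{equation}
At $\theta_T$ both equal $h(\theta_T)<0$.

As long as $u$ is kept equal to $1$, we have $0\le d\le C/K$, and hence $\phi=h+O(1/K)$. In particular $\phi<0$ on $[\theta_T,-\delta_1]$. On $[-\delta_1,\delta_1]$, (\ref{stoparc}) gives
\[
|\eta|\le C/K,\qquad\phi'\ge a/2,\qquad Kw=h+O(1/K).
\]
So the first arc ends at a point $\alpha_0=O(1/K)$. Since $e^{K\theta}\phi$ has integral zero over this arc and $\phi$ changes sign only once, $\phi(\alpha_0)>0$. Then also $h-bd>0$ at $\alpha_0$.

After $\alpha_0$, whatever the switches, the equations for $d$ and $\eta$ give
\begin{equation}
\label{apriori}
0<d\le C(|\theta|+1/K),\qquad\eta\ge-C/K.
\end{equation}
Hence $w''=a(1-\kappa)+O(\delta_1+1/K)$ on waiting arcs. If $\kappa<1$, then $w$ is convex and increasing after $\alpha_0$. There is no further switch, and the claim follows.

Let $\kappa>1$, so that $b>0$ on $[-\delta_1,\delta_1]$. Suppose a waiting arc starts at $\alpha_n$ with $\phi(\alpha_n)>0$. Its initial slope is at least $2Kd^2\ge c/K$, and $-C\le w''\le-c$ on it. If it ends in our interval, it does so at a point $\beta_{n+1}\ge\alpha_n+c/K$ where $\phi<h-bd<0$.

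On the next stopping arc, $(b+4Kd)\eta\ge-C/K$. This is clear if $\eta\ge0$, and otherwise it follows from $Kd\le\mu$ and (\ref{apriori}). Thus $\phi'\ge a/2$ again, and $\phi(\alpha_{n+1})>0$ at the endpoint $\alpha_{n+1}$ of this arc. The claim follows by induction. The resulting control $\bar u$ is a $K$-equilibrium.

For later use, when $\kappa>1$ the inequality $\phi(\alpha_n)>0$ gives $h(\alpha_n)>2Kd(\alpha_n)^2$. Therefore
\begin{equation}
\label{exit}
\alpha_n\ge c/K,\qquad d(\alpha_n)\le C\sqrt{\alpha_n/K}.
\end{equation}

{\bf Step 3: uniqueness.}

Fix $K$ and $t_1$, let $u$ be as in Lemma \ref{lem_unique}, and start at $(x,t)$ with $t=t_1-\epsilon$. Put $p=\mathbb P_{x,t}(\tau<t_1)\le K\epsilon$ and $Y_1=X_{\tau\wedge t_1}-x$. Uniformly in $x$ and $u$, It\^o's formula gives
\[
\E Y_1=\mu\epsilon+O(\epsilon^2),\qquad\E Y_1^2=\sigma^2\epsilon+O(\epsilon^{3/2}),
\]
and the bound on the intensity gives
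\[
\E\big[|Y_1|1_{\{\tau<t_1\}}\big]\le K\int_t^{t_1}\E|X_r-x|dr=O(\epsilon^{3/2}).
\]
Given survival until $t_1$, the remaining increment of $X$ is independent of the past. Let $d,d_2,w$ denote the values for $\bar u$ at the date $t_1$, and evaluate the coefficients at that date. Then
\[
\E Y=(1-p)d+\mu\epsilon+O(\epsilon^2),\qquad\E Y^2=(1-p)d_2+(\sigma^2+2\mu d)\epsilon+O(\epsilon^{3/2}),
\]
and (\ref{defw}) yields
\[
\rho(t)\Delta^u(x,t)=w+\epsilon(h-bd)-p(w+2d^2)+O(\epsilon^{3/2}).
\]
If $w\ne0$, this has the sign of $w$ for small $\epsilon$. If $w=0$, the main term lies between $\epsilon\phi$ and $\epsilon(h-bd)$, so its sign is fixed by (\ref{transv}). In both cases the sign is independent of $x$ and $u$, and Lemma \ref{lem_unique} applies.

{\bf Step 4: deterministic dates and the case $\kappa<1$.}

Define the smooth function
\begin{equation}
\label{psi}
\begin{aligned}
\psi(\alpha,\theta)&=\frac1{\theta-\alpha}\int_\alpha^\theta\Big(h(r)-b(r)\int_\alpha^r\mu\Big)dr\\
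&=\frac a2\big[(1+\kappa)\alpha+(1-\kappa)\theta\big]+O(\alpha^2+\theta^2).
\end{aligned}
\end{equation}
Stopping at the date $t_*-\alpha$ corresponds to (\ref{ode}) with $u=0$ and $d=w=0$ at $\alpha$. By (\ref{defw}),
\begin{equation}
\label{Pi}
\rho\,\Pi(t_*-\theta,t_*-\alpha)=(\theta-\alpha)\psi(\alpha,\theta)-\Big(\int_\alpha^\theta\mu\Big)^2,
\end{equation}
where $\rho$ is evaluated at the date $t_*-\theta$.

Let $\kappa<1$. By Step 2, $\tau$ is independent of $B$ and $\E|\tau-(t\vee t_*)|\le C/K$. Conditioning on $\tau$ gives
\[
V^K=x+\E\Pi(t,\tau)-\frac1\rho\var\int_t^\tau\mu(r)dr=x+\Pi(t,t\vee t_*)+O(1/K).
\]
For $\alpha=0$, the right side of (\ref{Pi}) is $\frac a2(\kappa_0-\kappa)\theta^2+O(\theta^3)$. This determines the position of the limit relative to the obstacle when $\delta$ is small. For $\hat\tau=t\vee t_*$, the second condition in (\ref{equil}) is trivial when $t<t_*$ and reads $h\le0$ when $t\ge t_*$. This proves (a).

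{\bf Step 5: one cycle when $\kappa>1$.}

We may assume $\psi_\theta\le-c$ on $[-\delta_1,\delta_1]^2$. By (\ref{psi}) and the implicit function theorem, the equation $\psi(\alpha,R(\alpha))=0$ defines a smooth function $R$ near $0$, with $R(0)=0$ and $R'(0)=q$. Choose $\delta_2$ such that $\sqrt q\le R'\le2q$ on $[0,\delta_2]$ and $R(\delta_2)\le\delta_1$. Set $\delta=\delta_2/(3q)$.

We claim that there is $z_0\ge4$ such that, whenever $z_0/K\le\alpha_n\le\delta$, the points $\beta_{n+1}$ and $\alpha_{n+1}$ exist in $[0,\delta_2]$ and
\begin{equation}
\label{cycle}
|\beta_{n+1}-R(\alpha_n)|+|\alpha_{n+1}-R(\alpha_n)|\le C\sqrt{\alpha_n/K}.
\end{equation}
On the waiting arc starting at $\alpha_n$,
\begin{equation}
\label{flight}
d(\theta)=d(\alpha_n)+\int_{\alpha_n}^\theta\mu,\qquad
w(\theta)=(\theta-\alpha_n)\psi(\alpha_n,\theta)-d(\alpha_n)\int_{\alpha_n}^\theta b.
\end{equation}
The last expression is negative at $R(\alpha_n)$, so $\beta:=\beta_{n+1}<R(\alpha_n)$. Since $w(\beta)=0$,
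\[
c(R(\alpha_n)-\beta)\le\psi(\alpha_n,\beta)\le Cd(\alpha_n).
\]
By (\ref{exit}), this bounds the first term in (\ref{cycle}).

Now keep $u=1$ from $\beta$ for a time $\ell=\sqrt{\beta/K}\le\beta/2$. By (\ref{ode}) and (\ref{apriori}), $d(\beta+r)\le C\beta e^{-Kr}+C/K$. Hence
\[
\phi(\beta+r)\ge c\beta-C/K-C\beta e^{-Kr}-CK\beta^2e^{-2Kr}.
\]
Integrating (\ref{stoparc}) and writing $z=K\beta\ge z_0$, we get
\[
K^2e^{K\ell}w(\beta+\ell)\ge(cz-C)(e^{\sqrt z}-1)-Cz^{3/2}-Cz^2.
\]
This is positive if $z_0$ is large. So $\alpha_{n+1}<\beta+\ell\le\delta_2$, which proves (\ref{cycle}). After enlarging $z_0$, we also have $\alpha_{n+1}\ge q^{1/4}\alpha_n$.

{\bf Step 6: the phase of the switching dates.}

We first linearize $R$, following Koenigs. Let $S=R^{-1}$ on $[0,\delta_2]$, with iterates $S^n$. We have
\[
(q^nS^n)'(\theta)=\prod_{i<n}qS'(S^i\theta),\qquad|qS'(\theta)-1|\le C\theta,\qquad S^i\theta\le q^{-i/2}\theta.
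\]
So $q^nS^n$ converges in $C^1$ to a function $\Lambda$ with $\Lambda(0)=0$, $\Lambda'(0)=1$, $\Lambda'>0$ and $\Lambda\circ R=q\Lambda$. Displaying the dependence on $K$, define
\[
\omega_n^K=\log\big(Kq^{-n}\Lambda(\alpha_n^K)\big).
\]
By (\ref{cycle}), $|\omega^K_{n+1}-\omega^K_n|\le C(K\alpha_n^K)^{-1/2}$ in the range of Step 5. Summing a geometric series gives
\begin{equation}
\label{phase}
|\omega_n^K-\omega_N^K|\le C(K\alpha_N^K)^{-1/2}\qquad\text{if }n>N,\ K\alpha_N^K\ge z_0,\ \alpha_{n-1}^K\le\delta.
\end{equation}

Next we show that $K\alpha_N^K$ converges for each fixed $N$. In the variables $z=K\theta$, $\tilde d=Kd$ and $\tilde w=K^2w$, the coefficients of (\ref{ode}) converge locally uniformly to those of
\[
\tilde d_z=\mu_0-u\tilde d,\qquad\tilde w_z=az-b_0\tilde d-u(\tilde w+2\tilde d^2),
\]
where $\mu_0=\mu(0)$ and $b_0=b(0)$. On the first arc, (\ref{stoparc}) and dominated convergence give $\tilde d\to\mu_0$ and $\tilde w\to a(z-1)-b_0\mu_0-2\mu_0^2$ locally uniformly. Since $K\alpha_0^K$ is bounded, it converges to the zero of this affine function.

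Continue the limit system with the same switching rule. The inequality $\tilde d\ge\mu_0$ persists. On waiting arcs, $\tilde w$ is a strictly concave parabola. On stopping arcs, $az-b_0\tilde d-2\tilde d^2$ has derivative at least $a$. Thus every arc ends, and as in Step 2 it starts and ends with nonzero slope. Such zeros are stable under $C^1$ convergence. By induction on the arcs, $\alpha_N^K$ exists for large $K$ and $K\alpha_N^K$ has a limit $\bar\alpha_N$. Step 2 gives $\bar\alpha_N\ge c(N+1)$.

It follows that $\omega_N^K\to\bar\omega_N:=\log(q^{-N}\bar\alpha_N)$. Letting $K\to\infty$ in (\ref{phase}) shows that $(\bar\omega_N)$ is a Cauchy sequence. Denote its limit by $\log c_*$. Using (\ref{phase}) once more, with $N$ large and fixed, we obtain
\begin{equation}
\label{law}
\Lambda(\alpha_n^K)=(c_*+o(1))\frac{q^n}K\qquad\text{as }n,K\to\infty\text{ with }\alpha_{n-1}^K\le\delta.
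\end{equation}

{\bf Step 7: passage to the limit.}

Set $\Gamma(y)=\Lambda^{-1}(c_*y)$ and $\bar y=\Lambda(\delta_2)/c_*$. Let $K_m\to\infty$ with $K_mq^{-n_m}\to k$, and let $t=t_*-\theta\notin D_k$ with $0<\theta\le\delta$. There is an integer $i$ such that
\[
\alpha:=\Gamma(q^i/k)<\theta<\Gamma(q^{i+1}/k)=R(\alpha).
\]
Put $n=n_m+i$. Apply (\ref{law}) to the first index $n'$ with $\alpha^{K_m}_{n'}>\delta$. Since $\alpha<\delta$, it shows that $n<n'$ for large $m$. So (\ref{law}) also applies to $n$, and $\alpha_n^{K_m}\to\alpha$.

By (\ref{cycle}), $\beta_{n+1}^{K_m}\to R(\alpha)$, so $\theta$ eventually lies in the waiting arc starting at $\alpha_n^{K_m}$. By (\ref{exit}), $d(\alpha_n^{K_m})\to0$. Now (\ref{flight}), (\ref{defw}) and (\ref{Pi}) give (\ref{limitk}).

Finally, fix $\theta$. As $k$ varies, $\alpha$ takes every value in $(S(\theta),\theta)$. The right side of (\ref{Pi}) is positive for $\alpha$ near $\theta$, because $\psi(\theta,\theta)=h(\theta)>0$. It is negative for $\alpha$ near $S(\theta)$, because $\psi(S(\theta),\theta)=0$. This proves (\ref{osc}).
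\end{proof}

\begin{remark}
The term $-2Kud^2$ in (\ref{ode}) comes from the convexity of $G$. It makes stopping self-reinforcing, so that a short stopping arc acts in the limit as a sure stopping date. Each such date determines the preceding one, about $q$ times farther from $t_*$. The chain starts at a distance of order $1/K$ from $t_*$, which is why the fractional part of $\log_qK$ survives in the limit.
\end{remark}

\subsection{Divergence of the penalized PDE problem}
\label{sub_cubic}

Now let $\mu=0$, $\sigma=1$ and $G\equiv0$, and let the reward $F(t,s)$ depend only on the stopping date $t$ and the evaluation date $s$. Fix parameters
\begin{equation}
\label{param}
j\in\{0,1\},\qquad j<\lambda<A-1,
\end{equation}
and define
\begin{equation}
\label{cubic}
\begin{aligned}
H(r,\theta)&=\theta^2+A\theta(\theta-r)-\tfrac12(\lambda+3)(\lambda+A+2)(\theta-r)^2,\\
F(t,s)&=-\int_0^{T-t}r^jH(r,T-s)dr.
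\end{aligned}
\end{equation}
For $j=0$, $F$ is a cubic polynomial. The case $j=1$ will serve for the infinite horizon.

\begin{theorem}
\label{thm_cubic}
Under (\ref{param}), the reward (\ref{cubic}) has a unique $K$-equilibrium on $[0,T]$ for every $K>0$. In particular, the penalized PDE problem has exactly one solution. There is a bounded function $\Phi$, independent of $K$, such that
\[
V^K(x,t)=F(t,t)+(T-t)^{3+j}\,\Phi\big(K(T-t)\big),\qquad t<T.
\]
The function $\Phi$ has arbitrarily large zeros, and $\limsup_{z\to\infty}\Phi(z)>0$. Hence $V^K(x,t)$ diverges as $K\to\infty$ at every $(x,t)\in\R\times[0,T)$.
\end{theorem}

\begin{proof}
The idea is that convergence would force rapid switching, and that rapid switching amplifies the slopes of the switching function too quickly.

{\bf Step 1: scaling.}

For any control,
\begin{equation}
\label{surv}
\Delta^u(x,t)=\int_t^T\partial_1F(r,t)\,\mathbb P_{x,t}(\tau>r)dr.
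\end{equation}
Let $u$ be a function of $z=K(T-t)$ alone, and set
\[
\pi(z)=z^j\exp\int_0^zu,\qquad I(z)=\int_0^z\pi,\qquad U(z)=\int_0^zH(r,z)\pi(r)dr.
\]
Since $H$ is homogeneous of degree two, (\ref{surv}) becomes
\[
\Delta^u=(T-t)^{3+j}\Phi(z),\qquad\Phi:=\frac U{z^3\pi}.
\]
As $\pi$ is nondecreasing, $\Phi$ is bounded and $0\le I\le z\pi$.

Put $m=\lambda+A+5$ and $\gamma=(\lambda-j)(m+j)>0$. We have $H(z,z)=z^2$, $H_\theta(z,z)=(A+2)z$ and $H_{\theta\theta}=-(\lambda+1)(m-1)$. So $U\in C^1$, and almost everywhere
\begin{equation}
\label{U2}
U''=z^2\pi'+(A+4)z\pi-(\lambda+1)(m-1)I.
\end{equation}
Inside an arc, $U'''=z^2\pi''+(A+6)z\pi'-\lambda m\pi$. Using $z\pi'=(j+uz)\pi$, we find
\begin{equation}
\label{U3}
U'''=\begin{cases}
-\gamma\pi&\text{on waiting arcs},\\
\big(z^2+(A+6+2j)z-\gamma\big)\pi&\text{on stopping arcs}.
\end{cases}
\end{equation}

{\bf Step 2: construction of an equilibrium.}

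Start with $u=1$ and switch at each positive zero of $U$. Let $z_*$ be the positive root of the quadratic in (\ref{U3}). We have $U(0)=U'(0)=U''(0)=0$. With $u\equiv1$, the function $U'''$ is negative before $z_*$, positive after $z_*$, and tends to $+\infty$. Hence $U''$, $U'$ and $U$ each change sign exactly once, in this order. The first arc therefore ends at some $z_1>z_*$ with $U'(z_1)>0$.

By (\ref{U3}), every later arc $[z_n,z_{n+1}]$ has finite length $L_n$, with $U'''<0$ if it is a waiting arc and $U'''>0$ if it is a stopping arc. Put $v_n=|U'(z_n)|$. Since $U'$ has integral zero over the arc, the error formula for the trapezoidal rule gives
\[
U'(z_n)+U'(z_{n+1})=\frac1{L_n}\int_{z_n}^{z_{n+1}}(z-z_n)(z_{n+1}-z)U'''(z)dz.
\]
With the mean value theorems, this yields points $\xi_n,\xi_n'$ of the arc such that
\begin{equation}
\label{slopes}
v_{n+1}-v_n=\frac{L_n^2}6|U'''(\xi_n)|,\qquad v_{n+1}+v_n=L_n|U''(\xi_n')|.
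\end{equation}
Thus $v_n\ge v_1>0$, and every zero is simple. Since $U''$ is bounded on bounded intervals, the second identity shows that $z_n\to\infty$. We obtain a $K$-equilibrium $\bar u$ for every $K$, and $\Phi(z_n)=0$.

{\bf Step 3: uniqueness.}

Fix $K$ and $t_1$, let $u$ be as in Lemma \ref{lem_unique}, and let $t=t_1-\epsilon$. Let $p,\bar p\le K\epsilon$ be the probabilities of stopping before $t_1$ under $u$ and $\bar u$. The ratio $\mathbb P_{x,t}(\tau>r)/(1-p)$ is independent of $x$ and $u$ for $r\ge t_1$, and equals $1+O(\epsilon)$ for $t\le r<t_1$. By (\ref{surv}),
\[
\frac{\Delta^u(x,t)}{1-p}-\frac{\bar\Delta(t)}{1-\bar p}=O\Big(\epsilon^2\max_{r\in[t,t_1]}|\partial_1F(r,t)|\Big).
\]
If $t_1<T$, the error is $O(\epsilon^2)$, whereas $|\bar\Delta(t)|\ge c\epsilon$ by Step 2. If $t_1=T$, the error is $O(\epsilon^{4+j})$, whereas $|\bar\Delta(t)|\ge c\epsilon^{3+j}$ by (\ref{U3}). So Lemma \ref{lem_unique} applies.

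{\bf Step 4: consequences of $\limsup\Phi\le0$.}

Suppose, for a contradiction, that $\limsup_{z\to\infty}\Phi(z)\le0$. Consider a waiting arc $[z_n,z_{n+1}]$, and write $\hat z=z_{n+1}$ and $\hat\pi=\pi(\hat z)$. By (\ref{U2}), $|U''|\le M:=C\hat z\hat\pi$ on it. Hence
\[
U(\hat z-r)\ge v_{n+1}r-Mr^2/2,\qquad0\le r\le L_n.
\]
Taking $r=L_n$ gives $L_n\ge2v_{n+1}/M$. Taking $r=v_{n+1}/M$ then gives $\max U\ge v_{n+1}^2/(2M)$. By our assumption $\max U=o(\hat z^3\hat\pi)$, so
\[
v_{n+1}=o(\hat z^2\hat\pi).
\]
On this arc $U'''$ is affine, so we may take $\xi_n$ to be the midpoint, where $\pi\ge\hat\pi/2$. Then (\ref{slopes}) gives $L_n=o(\hat z)$.

On the following stopping arc, (\ref{U2}) gives $U''=(1+o(1))z^2\pi\ge\frac12\hat z^2\hat\pi$. Its length is therefore at most $4v_{n+1}/(\hat z^2\hat\pi)=o(1)$.

Thus $z$ and $\pi$ vary by a factor $1+o(1)$ over each arc. Integrating the bounds on $U''$ from $\hat z$ in both directions, we obtain
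\begin{equation}
\label{small}
U'(z)=o\big(z^2\pi(z)\big),\qquad z\to\infty.
\end{equation}

Let $Z=z\pi-(\lambda+1)I$. Equation (\ref{U2}) says that $U''=zZ'+(m-1)Z$. By (\ref{small}),
\[
z^{m-1}Z(z)=z^{m-2}U'(z)-(m-2)\int_0^zr^{m-3}U'(r)dr=o(z^m\pi).
\]
Hence $zI'/I=z\pi/I\to\lambda+1$, which implies
\begin{equation}
\label{power}
(\lambda+1)I=(1+o(1))z\pi,\qquad\pi(z)=z^{\lambda+o(1)},\qquad\int_0^zu=(\lambda-j+o(1))\log z.
\end{equation}

{\bf Step 5: the contradiction.}

By (\ref{U2}) and (\ref{power}), $U''=-(\lambda-j+o(1))z\pi$ on waiting arcs. Divide the first identity in (\ref{slopes}) by the second and use (\ref{U3}). The quotient tends to zero by Step 4, and therefore
\[
\log\frac{v_{n+1}}{v_n}=(1+o(1))\frac{L_n}3\frac{|U'''(\xi_n)|}{|U''(\xi_n')|}
=\begin{cases}
\big(\frac{m+j}3+o(1)\big)\log\frac{z_{n+1}}{z_n}&\text{on waiting arcs},\\[2pt]
\big(\frac13+o(1)\big)L_n&\text{on stopping arcs}.
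\end{cases}
\]
By (\ref{power}), the stopping arcs in $[z_1,z_n]$ have total length $(\lambda-j+o(1))\log z_n$. In particular their measure under $dz/z$ is $o(\log z_n)$. Summing over all arcs gives
\[
\log v_n=\Big(\frac{m+\lambda}3+o(1)\Big)\log z_n.
\]
On the other hand, (\ref{small}) and (\ref{power}) give $\log v_n\le(\lambda+2+o(1))\log z_n$. Hence $m+\lambda\le3\lambda+6$, that is, $A\le\lambda+1$. This contradicts (\ref{param}).
\end{proof}

\section{Discussions and Extensions}
\label{Sect_ext}

The theorems of \cite{LY26} are stated on an infinite horizon. Besides regularity of the data (their Assumption 1) and solvability (their Assumption 2), their Theorem 3.4 assumes (a) pointwise convergence of $V^K$ and (b) polynomial bounds, uniform in $K$, on $f^K_s,f^K_z,f^K_{xz},f^K_{zz}$ and $g^K,g^K_t,g^K_x,g^K_{xx}$. The next corollary shows that (a) does not follow from the others, even with uniqueness. On an infinite horizon we consider, as in their Theorem 2.2, the solutions that are the payoffs of their own feedback control.

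\begin{corollary}
\label{cor_inf}
In the setting of Theorem \ref{thm_cubic}, take $j=1$ and extend $F$ by zero for $t\ge T$. For every $K>0$, the infinite-horizon penalized PDE problem has exactly one such solution. Assumptions 1 and 2 and hypothesis (b) of \citet[Theorem 3.4]{LY26} hold, but $V^K$ diverges at every point of $\R\times[0,T)$.
\end{corollary}
\begin{proof}
The extended $F$ is $C^1$, and $F,F_t,F_s$ are bounded on $\{t\ge s\ge0\}$. Since $F(\tau,s)1_{\{\tau<\infty\}}=F(\tau\wedge T,s)$, every control has $f^u=V^u=\Delta^u=0$ for $t\ge T$. So the feedback $1_{\{\Delta\le0\}}$ equals $1$ there, and on $[0,T)$ we recover the problem of Theorem \ref{thm_cubic}. Finally, $g^K=x$, the function $f^K$ does not depend on $(x,z)$, and $|f_s^K|\le\sup|F_s|$ for $t\ge s$.
\end{proof}

\begin{remark}
The regime $\kappa_0<\kappa<1$ of Theorem \ref{thm_mv} shows that, on a finite horizon, the concavity of $G$ cannot be dropped from \citet[Theorem 4.2]{LY26} even when convergence is assumed. In this regime $V^K$ converges uniformly. Hypothesis (b) also holds, because $g^K=x+d$ with $d'$ bounded and $f^K$ does not depend on $z$. Yet the limit violates the obstacle constraint.
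\end{remark}

We next turn to rates. With smooth rewards, the penalized values can be made to follow a prescribed function of $\log K$.

\begin{proposition}
\label{prop_slow}
Let $T=3$, $\mu=0$, $\sigma=1$ and $G\equiv0$. Let $\chi:\R\to[0,1]$ be smooth with bounded derivatives of all orders. There is a reward $F\in C^\infty([0,3]^2)$ with a unique $K$-equilibrium for every $K>0$, such that
\[
V^K(x,0)=\chi(\log K)+O(K^{-1/4}).
\]
In particular, for any positive function $\epsilon(K)\to0$, one can choose $F$ so that $V^K$ converges uniformly to the value $V$ of a rule satisfying (\ref{equil}), while $V^K(x,0)-V(x,0)\ge\epsilon(K)$ for all large $K$.
\end{proposition}
\begin{proof}
Let $\varphi(r)=e^{-1/r}1_{\{r>0\}}$ and $\zeta(s)=e\,\varphi(1-s)-\varphi(s-2)$. Define
\[
F(t,s)=\zeta(s)(t-1)+\varphi(2-s)\varphi(t-2)\big[1+\chi(-2\log(t-2))-s\big],
\]
where the second term is zero for $t\le2$. This function is smooth. For $s>2$, it is strictly decreasing in $t$, so every $K$-equilibrium equals $1$ after date $2$.

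Put $\xi=\min(\mathcal E/K,1)$ and
\[
\chi_K=\frac{\E[\varphi(\xi)\chi(-2\log\xi)]}{\E\varphi(\xi)}\in[0,1].
\]
For $s<2$ and any control equal to $1$ after date $2$,
\[
\Delta^u(x,s)=\zeta(s)\E_{x,s}[\tau-s]+\varphi(2-s)\,\mathbb P_{x,s}(\tau>2)\,\E\varphi(\xi)\,(1+\chi_K-s).
\]
This has the sign of $1+\chi_K-s$. Hence $u=1_{\{t\ge1+\chi_K\}}$ is the unique $K$-equilibrium. Since $\zeta(0)=1$ and $\varphi(\xi)\le\xi$, we get $V^K(x,0)=\chi_K+O(1/K)$.

The substitution $r=K^{-1/2}e^y$ turns $-2\log r$ into $\log K-2y$, and turns $\varphi(r)Ke^{-Kr}dr$ into $\sqrt Ke^{y-2\sqrt K\cosh y}dy$. Under this weight, the mean of $|y|$ is $O(K^{-1/4})$ by Laplace's method. The atom at $\xi=1$ has relative weight $e^{-K+O(\sqrt K)}$. Thus $\chi_K=\chi(\log K)+O(K^{-1/4})$.

For the last assertion, choose $\chi$ tending to $0$ at $+\infty$, with $\chi(\log K)\ge\epsilon(K)+K^{-1/8}$ for large $K$. Then $V^K(x,t)\to F(t\vee1,t)$ uniformly, and the limit vanishes at $t=0$. The signs of $\zeta$ show that $\hat\tau=t\vee1$ satisfies (\ref{equil}).
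\end{proof}

\begin{remark}
The open set in Theorem \ref{thm_mv} lies in the class of state-independent coefficients. Constant risk tolerance always gives $\kappa<\kappa_0$, and we do not treat entropy regularization, so the question of \cite{DZ25} is not settled here. The rewards in Theorem \ref{thm_cubic} vanish to at least third order at $(T,T)$. We do not know whether the penalized PDE problem can diverge on an open set of smooth data.
\end{remark}

\section{Examples}
\label{Sect_ex}

\subsection{Mean-variance objective}

Take $T=2$ and
\[
dX_r=dr+\sqrt{1+6r}\,dB_r,\qquad J(x,t;\tau)=\E_{x,t}X_\tau-\frac{\var_{x,t}X_\tau}{2+5t}.
\]
Then $h=1-t$, $t_*=1$, $a=1$, $\kappa=3$ and $q=2$. Here $\psi(\alpha,\theta)=2\alpha-\theta$, so $R(\alpha)=2\alpha$, and $D_k$ consists of dates $1-c_*2^i/k$. The right side of (\ref{Pi}) is $(\theta-\alpha)(3\alpha-2\theta)$, with $\alpha\in(\theta/2,\theta)$. Hence, for $t<1$ close to $1$, every number in
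\[
\frac{(1-t)^2}{2+5t}\Big[-\frac14,\frac1{12}\Big]
\]
is a subsequential limit of $V^K(x,t)-x$.

A numerical test that repeatedly doubles the penalty would miss this divergence. Along $K=2^nk$, the values converge at every such date outside $D_k$, but the limit depends on the starting penalty $k$.

\subsection{Cubic reward}

Take $j=0$, $\lambda=3$ and $A=6$. Subtracting $F(s,s)$, which does not affect any decision, the reward (\ref{cubic}) becomes
\[
F(t,s)=(T-s)^2(t-s)+3(T-s)(t-s)^2-11(t-s)^3.
\]
Each self gains from a short delay and loses from waiting until the horizon. The obstacle is zero, and the penalized PDE problem has exactly one solution for each $K$. By Theorem \ref{thm_cubic}, for every $t<T$ the value $V^K(x,t)$ vanishes along a sequence $K\to\infty$, while
\[
\limsup_{K\to\infty}V^K(x,t)=c\,(T-t)^3
\]
for an absolute constant $c>0$.

\end{document}
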